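# Learning Smooth Chow–Liu Multinets from Unlabeled Data and Logarithmically Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Chow–Liu multinet classifies by fitting one tree to each class. With $n$ attributes, learning such a classifier from labeled data alone requires $\Omega(n)$ instances. We show that unlabeled data reduce the number of labels to $O(\log n)$, which is optimal, and that polynomial time suffices. We assume that the data come from a multinet with a fixed number of classes and attribute values, and that it is *smooth*: its table entries are at least some $\alpha>0$, which may be polynomially small. The trees are unknown, may differ between classes, and may have unbounded degree. We need no separation between the classes and no identifiability condition. Without smoothness, $\Omega(n)$ labels remain necessary. As a consequence, mixtures of any fixed number of smooth trees over a fixed alphabet can be learned in total variation in polynomial time. The logarithmic label bound for classification also holds for smooth multinets of arbitrary structure with bounded Markov blankets.

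## 1. Introduction

Bayesian network classifiers model the joint distribution of a class variable and a set of attributes, and predict by Bayes rule. Friedman, Geiger, and Goldszmidt (1997) found that two such models combine accuracy with efficient learning. *Tree augmented naive Bayes* (TAN) connects the attributes by one tree. The more general *Chow–Liu multinet* uses a separate tree for each class. Both are learned from labeled data by the spanning tree method of Chow and Liu (1968).

The analysis of Friedman et al. rests on a decomposition of the log likelihood of labeled instances $(x^i,c^i)$:

$$\sum_i \log P(c^i,x^i)=\sum_i\log P(c^i\mid x^i)+\sum_i\log P(x^i). \tag{1}$$

Classification is governed by the first term, and they showed that the much larger second term can mislead a learner. The second term, however, can be evaluated without labels. This raises a question: how much of the classifier does the second term determine, and can that part be extracted efficiently?

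When the class is hidden, a multinet becomes a *mixture of trees* (Meilă & Jordan, 2000). Such mixtures are usually fitted by EM, with no guarantee of success. The guarantees we know of either exclude edges altogether or impose rank or separation conditions on the components (see Section 6.1). Moreover, the mixture does not in general determine the multinet.

We show that it determines all but logarithmically many bits of it. Fix the number $K$ of classes and the number $r$ of attribute values. Suppose that the data come from a Chow–Liu multinet whose table entries are at least $\alpha$. With time and unlabeled data polynomial in $n$, $1/\alpha$, and $1/\epsilon$, we can do the following.

- We can construct a polynomially long list of trees that contains, for every class of probability at least $\epsilon$, a tree that matches its distribution within a factor $e^{\pm\epsilon}$ at every instance (Theorem 1).
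- Using $O(\epsilon^{-2}\log(n/(\alpha\epsilon)))$ labeled instances, we can recover the whole multinet within total variation distance $\epsilon$, and hence a nearly optimal classifier (Theorem 2).
- Using no labels, we can find a mixture of $K$ trees within distance $\epsilon$ of the attribute distribution (Corollary 1).

We also show that $\Omega(\epsilon^{-2}\log n)$ labels are necessary, and that $\Omega(n)$ are necessary if we give up either the unlabeled data or smoothness (Theorem 4).

The main idea is to replace labels by signed weights. For each class we show that there are weight functions, each depending on a bounded number of attributes, under which every other class either cancels exactly or is so similar to the given class that it does no harm. These functions have descriptions of logarithmic length, so we can enumerate them without knowing the trees.

Section 2 reviews trees and multinets. Section 3 constructs the weight functions, and Section 4 turns them into learning procedures. Section 5 proves the lower bounds. We discuss related work and limitations in Section 6 and conclude in Section 7.

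## 2. Trees and multinets

The attributes are indexed by $V=\{1,\dots,n\}$ and take values in $\{0,\dots,r-1\}$. We assume $n,r,K\ge2$ and $0<\epsilon,\beta\le 1/2$. Logarithms are natural, and running times count arithmetic operations, exponentials, and logarithms. We write $p\approx_\eta q$ if $e^{-\eta}q\le p\le e^{\eta}q$. For distributions, this means that the relation holds at every instance. If $p,q\in[0,1]$, it implies $|p-q|\le\eta$.

A *tree distribution* is given by a Bayesian network in which every attribute has at most one parent. By adding edges that have no effect, we may take its graph to be a spanning tree of $V$. A network is *$\alpha$-smooth* if all its table entries are at least $\alpha$, which forces $r\le 1/\alpha$. Generating the attributes in topological order shows that, in an $\alpha$-smooth network,

$$\text{every event that fixes the values of } k \text{ attributes has probability at least } \alpha^k. \tag{2}$$

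A *multinet* consists of class probabilities $w_1,\dots,w_K$ and networks $P_1,\dots,P_K$ over the attributes. It gives the labeled instance $(x,c)$ probability $w_cP_c(x)$. Unlabeled instances follow the mixture $P=\sum_c w_cP_c$, and all instances are drawn independently. In a Chow–Liu multinet, each $P_c$ is a tree distribution with its own tree $T_c$. TAN and naive Bayes are special cases. A multinet is $\alpha$-smooth if every $P_c$ is, with no restriction on the $w_c$.

We use the canonical parameterization of a strictly positive tree distribution $Q$ with tree $T$ (Besag, 1974). Fix a *reference instance* $z$, and let $z^{v\to a}$ be $z$ with attribute $v$ set to $a$. The *fields* and *interactions* of $Q$ at $z$ are

$$h_v(a)=\log\frac{Q(z^{v\to a})}{Q(z)},\qquad J_{uv}(a,b)=\log\frac{Q(z^{u\to a,\,v\to b})\,Q(z)}{Q(z^{u\to a})\,Q(z^{v\to b})}.$$

They vanish when an argument takes its reference value, and $J_{uv}=0$ unless $uv$ is an edge of $T$. They determine $Q$ by

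$$Q(x)\propto\exp\Big(\sum_v h_v(x_v)+\sum_{\{u,v\}}J_{uv}(x_u,x_v)\Big). \tag{3}$$

For $S\subseteq V$, write $Q^S=Q(\,\cdot\mid x_S=z_S)$. This conditioning deletes from Equation 3 the terms that involve $S$. In particular, the connected components of $T-S$ are independent under $Q^S$.

**LEMMA 1** *Let $u,v\notin S$ be distinct. If $uv$ is an edge of $T$, or if $S$ separates $u$ from $v$ in $T$, then*

$$J_{uv}(a,b)=\log\frac{Q^S(x_u=a,x_v=b)\;Q^S(x_u=z_u,x_v=z_v)}{Q^S(x_u=a,x_v=z_v)\;Q^S(x_u=z_u,x_v=b)}. \tag{4}$$

*Moreover, for every $v\notin S$,*

$$h_v(a)=\log\frac{Q^S(x_v=a)}{Q^S(x_v=z_v)}-\sum_{u\notin S\cup\{v\}}\log\sum_b Q^S(x_u=b\mid x_v=z_v)\,e^{J_{uv}(b,a)}. \tag{5}$$

**Proof:** In either case of the first claim, the marginal of $(x_u,x_v)$ has the form $f(x_u)g(x_v)e^{J_{uv}(x_u,x_v)}$. This gives Equation 4. Next, by Equation 3,

$$\frac{Q^S(x_v=a)}{Q^S(x_v=z_v)}=e^{h_v(a)}\,\mathbb E_{Q^S}\Big[\prod_{u\notin S\cup\{v\}} e^{J_{uv}(x_u,a)}\;\Big|\;x_v=z_v\Big].$$

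Only neighbors of $v$ contribute to the product, and they are independent given $x_v$. This gives Equation 5. ■

## 3. Isolating a class without labels

Suppose that the attributes are uniform bits and that the class is a noisy copy of one of them. This is a smooth naive Bayes model, and unlabeled data cannot reveal which attribute is the relevant one. We therefore aim for a short list of candidates for each class.

Given $z$ and $S$, a *filter* is a function

$$\psi(x)=\mathbf 1[x_S=z_S]\prod_{j}\big(\mathbf 1_{E_j}(x)-\mu_j\big),$$

where the product has fewer than $K$ factors, each event $E_j$ fixes at most four attributes outside $S$, and $\mu_j\in[0,1]$. For an event $F$, define

$$P[\psi;F]=\mathbb E_P[\psi\,\mathbf 1_F]\,/\,\mathbb E_P[\psi].$$

This quantity can be estimated from unlabeled data.

We would like the factor with $\mu_j=P_j^S(E_j)$ to cancel class $j$. This works if $E_j$ is independent of the other events and of $F$. To obtain independence we must condition on separators in all $K$ trees, but such conditioning can erase the difference that $E_j$ was chosen to detect. The next lemma resolves this conflict. Put

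$$m=512K^5,\qquad \sigma=4Km,\qquad \gamma=\frac{\alpha^{\sigma+4}}{96n^2}.$$

**LEMMA 2** *Let $P=\sum_c w_cP_c$ be a mixture of $K$ strictly positive tree distributions, where $P_1$ is $\alpha$-smooth and $w_1>0$. For every reference instance $z$ and every $\zeta\in(0,1]$, there are a set $S$ with $|S|\le\sigma$ and filters $\psi_1,\dots,\psi_{6K+1}$ for $z$ and $S$ such that:*

*(a) $|\mathbb E_P[\psi_i]|\ge w_1(\zeta\gamma^{2K})^K$ for every $i$;*

*(b) for every event $F$ that fixes at most three attributes outside $S$, a majority of the filters satisfy $P[\psi_i;F]\approx_\zeta P_1^S(F)$.*

**Proof:** Let $h^c$ and $J^c$ be the fields and interactions of $P_c$ at $z$. We write $\|\cdot\|$ for the largest absolute entry of a table.

*Step 1: Sorting the classes.* We maintain a set $S_0$, initially empty, and give each class one of three labels. Initially class 1 is *near* and all others are *open*. In round $t=1,2,\dots$, put $\tau_t=\zeta\gamma^{2K-1-t}$ and make one of the following moves, if possible.

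1. Choose an open class $j$ such that the pairs $\{u,v\}\subseteq V\setminus S_0$ with $\|J^j_{uv}-J^1_{uv}\|>\tau_t$ contain no matching of size $m$. Add the vertices of a maximal matching of these pairs to $S_0$, and relabel $j$ as *aligned*.
2. Choose an aligned class $j$ such that fewer than $2m$ vertices $v\notin S_0$ have $\|h^j_v-h^1_v\|>\tau_t$. Add these vertices to $S_0$, and relabel $j$ as near.

There are at most $2(K-1)$ moves. Hence no move is possible in some round $t\le 2K-1$. We stop there and put $\tau=\tau_t$. Then $|S_0|\le4(K-1)m$ and $\zeta\gamma^{2K-2}\le\tau\le\zeta$.

All earlier thresholds were at most $\gamma\tau$. So the following hold outside $S_0$, in comparison with class 1.

- An open class has $m$ disjoint pairs whose interactions differ by more than $\tau$.
- An aligned class has all interactions within $\gamma\tau$, and has $2m$ fields that differ by more than $\tau$.
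- A near class has all fields and interactions within $\gamma\tau$.

Two trees have fewer than $2n$ edges between them. By Equation 3, allowing for normalization, every near class $j$ satisfies

$$P_j^S\approx_{6n\gamma\tau}P_1^S\qquad\text{for all }S\supseteq S_0. \tag{6}$$

For an aligned class $j$, let $\tilde P_j$ be the distribution on the tree $T_1$ with fields $h^j$ and interactions $J^1$. In the same way,

$$P_j^S\approx_{4n\gamma\tau}\tilde P_j^S\qquad\text{for all }S\supseteq S_0. \tag{7}$$

We call the open and aligned classes *far*.

*Step 2: Differences that survive conditioning.* Put $\eta=\tau/(8n)$. A *witness* for a far class $j$ consists of an *anchor* $A\subseteq V$ with $|A|\le4$ and a *region* $R\subseteq V\setminus S_0$, with the following property. For every $S\supseteq S_0$ that is disjoint from $R$, some event $E$ fixing the attributes $A\setminus S$ violates $P_1^S(E)\approx_\eta P_j^S(E)$.

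We claim that every far class has $m$ witnesses with pairwise disjoint regions. Note first that if the property fails for some $S$, then for every $W\subseteq A$,

$$P_1^{S\cup W}(E)\approx_{2\eta}P_j^{S\cup W}(E)\quad\text{for all events }E\text{ determined by }x_A. \tag{8}$$

Let $j$ be open, and let $R=\{u,v\}$ be one of its $m$ pairs. At least one of $T_1$ and $T_j$ contains the edge $uv$. If both do, put $W=\emptyset$. Otherwise, let $W$ consist of one interior vertex of the path from $u$ to $v$ in the tree that lacks the edge. Put $A=R\cup W$. Equation 4, with conditioning set $S\cup W$, applies to both $P_1$ and $P_j$. So Equation 8 would give $\|J^1_{uv}-J^j_{uv}\|\le8\eta\le\tau$, a contradiction. Hence $(A,R)$ is a witness.

Now let $j$ be aligned. Mark $2m$ vertices outside $S_0$ at which the fields differ by more than $\tau$. Partition $T_1$ into $2m$ connected parts, each containing one marked vertex. Contracting the parts gives a tree, and fewer than half the nodes of a tree have degree three or more. So at least $m$ parts have at most two edges leaving them.

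Take such a part $\Pi$, with marked vertex $v$. Let $W$ be the set of its at most two neighbors in $T_1$, and put $R=\Pi\setminus S_0$. Every edge of $T_1$ that leaves $R$ ends in $S_0\cup W$. Consequently, the laws of $x_R$ under $P_1^{S\cup W}$ and under $\tilde P_j^{S\cup W}$ do not depend on $S$, as long as $S\supseteq S_0$ avoids $R$.

Suppose that the marginals of $(x_u,x_v)$ under these two laws satisfied $\approx_{\tau/(2n)}$ for every $u\in R$, including $u=v$. Apply Equation 5 to both distributions. Their interactions are the same, and only vertices of $R$ contribute. Each of the at most $n$ terms would differ by at most $\tau/n$, giving $\|h^1_v-h^j_v\|\le\tau$. This is false, so the relation fails for some $u\in R$, and $u$ can be chosen independently of $S$.

Put $A=\{u,v\}\cup W$. Equations 7 and 8 together would imply the relation for this $u$, because $2\eta+4n\gamma\tau\le\tau/(2n)$. Hence $(A,R)$ is a witness, and the claim is proved.

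*Step 3: Separating the anchors.* Keep $m$ witnesses with disjoint regions for each far class. Give each vertex a weight equal to the number of witnesses whose anchor contains it. The total weight is at most $4Km$.

In a tree of total weight $\omega$, deleting at most $\omega/b$ vertices leaves components of weight at most $b$. Indeed, we can root the tree and repeatedly delete a lowest vertex whose remaining subtree weighs more than $b$, setting that subtree aside. Apply this to each of $T_1,\dots,T_K$ with $b=16K^2$. At most $m/4$ vertices are deleted in all. Let $S$ be their union with $S_0$, so that $|S|\le\sigma$. The regions of a far class are disjoint and avoid $S_0$, so at least $3m/4$ of them avoid $S$. Call the corresponding witnesses *intact*.

Say that two sets of attributes *conflict* if some component of some forest $T_c-S$ meets both. An anchor meets at most $4K$ such components. It therefore conflicts with the anchors of at most $4Kb=64K^3$ witnesses.

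We now greedily choose $6K+1$ intact witnesses for each far class, so that no two chosen anchors conflict. We make fewer than $6K^2$ choices. At each choice, fewer than $384K^5=3m/4$ witnesses are excluded, so a choice is always available.

Let $E_{ij}$ be the event supplied by the $i$th chosen witness of class $j$, and put $\mu_{ij}=P_j^S(E_{ij})$. By Equation 2, $P_1^S(E_{ij})\ge\alpha^{\sigma+4}$. Therefore

$$|P_1^S(E_{ij})-\mu_{ij}|\ge\alpha^{\sigma+4}(1-e^{-\eta})\ge\alpha^{\sigma+4}\eta/2=6n\gamma\tau. \tag{9}$$

*Step 4: The filters.* Define

$$\psi_i=\mathbf 1[x_S=z_S]\prod_{j\text{ far}}(\mathbf 1_{E_{ij}}-\mu_{ij}),\qquad \lambda_{ic}=w_c\,P_c(x_S=z_S)\prod_{j\text{ far}}\big(P_c^S(E_{ij})-\mu_{ij}\big).$$

The chosen anchors do not conflict, so the events $E_{ij}$ are mutually independent under every $P_c^S$. Hence $\mathbb E_P[\psi_i]=\sum_c\lambda_{ic}$.

If $c$ is far, then $\lambda_{ic}=0$. If $c$ is near, Equations 6 and 9 show that $\lambda_{ic}$ is zero or has the sign of $\lambda_{i1}$. Thus

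$$|\mathbb E_P[\psi_i]|\ge|\lambda_{i1}|\ge w_1\alpha^\sigma(\gamma\tau)^{K-1}\ge w_1(\zeta\gamma^{2K})^K,$$

which proves (a).

The attributes fixed by $F$ meet at most $3K$ components, and each component meets at most one chosen anchor. So for at least $3K+1$ indices $i$, these attributes conflict with no anchor of $\psi_i$. For such $i$, independence gives $\mathbb E_P[\psi_i\mathbf 1_F]=\sum_c\lambda_{ic}P_c^S(F)$. Then $P[\psi_i;F]$ is a convex combination of the numbers $P_c^S(F)$ over near classes $c$. Since $6n\gamma\tau\le\zeta$, Equation 6 proves (b). ■

## 4. Learning multinets

### 4.1. From unlabeled data to a list of trees

The construction in Lemma 2 uses the unknown trees, but the filters it produces are short enough to guess. Put

$$\zeta=\frac{\epsilon}{216n^2},\qquad \rho=\epsilon(\zeta\gamma^{2K})^K,\qquad \nu=\frac{\zeta\rho\gamma}{2^{K+1}}.$$

A *guess at $z$* consists of:

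- a set $S$ of at most $\sigma$ attributes;
- $6K+1$ filters for $z$ and $S$, whose constants $\mu_j$ are multiples of $\nu$;
- values for the fields of the attributes in $S$, which are multiples of $\zeta$ of absolute value at most $n\log(1/\alpha)$.

Let $\hat P$ be the empirical distribution of the unlabeled data. Given a guess at $z$, the procedure `Estimate` has three steps:

1. For each event $F$ that fixes at most three attributes outside $S$, let $q(F)$ be the median of the ratios $\hat P[\psi_i;F]$. An undefined ratio counts as zero.
2. For $u,v\notin S$, evaluate the right side of Equation 4 with $q$ in place of $Q^S$. Do so again for each $y\notin S\cup\{u,v\}$, adding the condition $x_y=z_y$ to all four events. Let $\hat J_{uv}(a,b)$ be the result of smallest absolute value.
3. For $v\notin S$, compute $\hat h_v$ from Equation 5, using $q$ and $\hat J$. For $v\in S$, take $\hat h_v$ from the guess.

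The procedure `Construct-List` tries every combination of a guess at the all-zero instance $\mathbf 0$, with some set $S$, and one guess at each $\mathbf 0^{s\to a}$ with $s\in S$ and $a\ne0$. For each combination it does the following:

1. Run `Estimate` on every guess. The guess at $\mathbf 0$ supplies all fields at $\mathbf 0$, and all interactions outside $S$.
2. Estimate the interactions that involve some $s\in S$ from the identity
$$J_{sv}(a,b)=\big(h_v(b)\text{ at }\mathbf 0^{s\to a}\big)-\big(h_v(b)\text{ at }\mathbf 0\big).$$
3. Set to zero every table with $\|\hat J_{uv}\|\le36n\zeta$.
4. If all quantities are defined and the remaining pairs form a forest, normalize Equation 3 by dynamic programming. Add the resulting tree distribution to the list.

We also put the uniform distribution on the list, so that it is never empty.

**THEOREM 1** *Let $P=\sum_c w_cP_c$ be a mixture of $K$ tree distributions. From $(n/(\alpha\epsilon))^{O(K^8)}\log(1/\beta)$ unlabeled instances, `Construct-List` builds a list of at most $(n/(\alpha\epsilon))^{O(r^2K^{16})}$ tree distributions, in time $(n/(\alpha\epsilon))^{O(r^2K^{16})}\log(1/\beta)$. With probability at least $1-\beta$, for every $c$ such that $w_c\ge\epsilon$ and $P_c$ is $\alpha$-smooth, the list contains some $Q\approx_\epsilon P_c$.*

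**Proof:** Put $\Lambda=\log(n/(\alpha\epsilon))$. Then $\log(1/\gamma)=O(K^6\Lambda)$ and $\log(1/\nu)=O(K^8\Lambda)$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, the distributions $\hat P$ and $P$ agree within $\nu/2$ on all events that fix at most $\sigma+4K+3$ attributes. Assume that this holds.

Let class 1 be $\alpha$-smooth with $w_1\ge\epsilon$. Perturb the tables of the other classes to make them strictly positive, moving $P$ by at most $\nu/2$ in total variation. We now write $P$ for the perturbed mixture, with which $\hat P$ agrees within $\nu$ on the same events.

At each reference instance, consider the guess obtained by rounding the filters of Lemma 2 and the true fields of $P_1$ on $S$. These fields lie in the permitted range because $\alpha^n\le P_1(x)\le1$.

Let $\psi$ be one of the majority of filters that satisfy Lemma 2(b) for $F$. By Lemma 2(a) and Equation 2, the numerator and denominator of $P[\psi;F]$ both have absolute value at least $\rho\alpha^{\sigma+3}/e\ge2\rho\gamma$.

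Rounding changes $\psi$ by at most $K\nu$. Expanding the product expresses each expectation through at most $2^K$ of the events above, with coefficients in $[-1,1]$. So the empirical numerator and denominator have errors of at most $2^{K+1}\nu=\zeta\rho\gamma$. Their relative errors are at most $\zeta/2$. Taking the median gives

$$q(F)\approx_{3\zeta}P_1^S(F).$$

Every expression in step 2 of `Estimate` is therefore within $12\zeta$ of its value under $P_1^S$. We apply Equation 4 with conditioning set $S$ or $S\cup\{y\}$. If $uv$ is an edge of $T_1$, all these values equal $J^1_{uv}(a,b)$. Otherwise $J^1_{uv}=0$, and at least one of the values is zero, because one of the conditioning sets contains an interior vertex of the path from $u$ to $v$. In both cases, $\|\hat J_{uv}-J^1_{uv}\|\le12\zeta$. Each term of Equation 5 then has error at most $18\zeta$, so every estimated field has error at most $18n\zeta$.

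After step 2 of `Construct-List`, all fields and interactions at $\mathbf 0$ have error at most $e_0=36n\zeta$. Step 3 removes every pair that is not an edge of $T_1$, and leaves errors of at most $2e_0$ on the edges. The exponent in Equation 3 thus has error at most $3ne_0$. After normalization, $Q\approx_{6ne_0}P_1$, and $6ne_0=\epsilon$.

It remains to count the guesses. A guess contains $O(K^2)$ constants of $O(K^8\Lambda)$ bits each, and $O(r\sigma)$ other items of $O(\Lambda)$ bits each. A combination has at most $r\sigma$ guesses, so it is described by $O(r^2K^{16}\Lambda)$ bits. Each combination is processed in time polynomial in $n$, $r$, $K$, and the sample size. ■

### 4.2. Choosing from the list

Labels are needed only to select from the list. The procedure `Construct-Multinet` has three steps:

1. Run `Construct-List` with accuracy $\epsilon_0=\epsilon^2/(32K)$ and failure probability $\beta/3$.
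2. Let $\hat w_c$ be the frequency of class $c$ in the labeled data.
3. For each $c$, let $Q_c$ be the member of the list that gives the highest likelihood to the labeled instances of class $c$.

**THEOREM 2** *Suppose that the data come from an $\alpha$-smooth Chow–Liu multinet. With probability at least $1-\beta$, `Construct-Multinet` returns a Chow–Liu multinet whose joint distribution is within total variation distance $\epsilon$ of the true one. Its classification error then exceeds the Bayes error by at most $2\epsilon$. The number of labeled instances needed is*

$$O\!\left(\frac{r^2K^{17}\log(nK/(\alpha\epsilon))+K\log(1/\beta)}{\epsilon^2}\right).$$

*The running time and the number of unlabeled instances are at most $(nK/(\alpha\epsilon))^{O(r^2K^{16})}\log(1/\beta)$.*

**Proof:** Suppose that the list satisfies the conclusion of Theorem 1. Let $\ell$ be its length, and take $N\ge64K\log(3K\ell/\beta)/\epsilon^2$ labeled instances. Call class $c$ *common* if $w_c\ge\epsilon_0$. Condition on the labels, and let $N_c$ count those equal to $c$.

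For a common class, the likelihood of $Q_c$ is at least $e^{-\epsilon_0N_c}$ times that of $P_c$. A fixed $Q$ at total variation distance $t$ from $P_c$ satisfies

$$\sum_x\sqrt{P_c(x)Q(x)}\le\sqrt{1-t^2}\le e^{-t^2/2}.$$

Apply Markov's inequality to the square root of the likelihood ratio. The probability that this ratio is at least $e^{-\epsilon_0N_c}$ is at most $\exp(N_c(\epsilon_0-t^2)/2)$.

Let $t_c$ be the distance from $Q_c$ to $P_c$. By a union bound, with probability at least $1-\beta/3$, every common class satisfies $N_ct_c^2\le N_c\epsilon_0+2\log(3K\ell/\beta)$. By the Cauchy–Schwarz inequality,

$$\sum_{c\text{ common}}\hat w_ct_c\le\sqrt{\epsilon_0+2K\log(3K\ell/\beta)/N}\le\epsilon/4.$$

By Hoeffding's inequality, $\hat w$ is within total variation distance $\epsilon/4$ of $w$, except with probability $2^Ke^{-N\epsilon^2/8}\le\beta/3$. The classes that are not common then have total $\hat w$-weight at most $K\epsilon_0+\epsilon/4$. The distance between the two multinets is thus at most

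$$\epsilon/4+\sum_c\hat w_ct_c\le 3\epsilon/4+K\epsilon_0\le\epsilon.$$

Finally, the error of any classifier differs by at most $\epsilon$ between the two distributions, and the learned classifier is optimal for the learned distribution. ■

**COROLLARY 1** *Fix $K$ and $r$. Given unlabeled instances from a mixture of $K$ $\alpha$-smooth tree distributions, one can find, with probability at least $1-\beta$, a mixture of $K$ trees within total variation distance $\epsilon$ of it. The time and sample size are polynomial in $n$, $1/\alpha$, $1/\epsilon$, and $\log(1/\beta)$.*

**Proof:** Run `Construct-List` with accuracy $\epsilon/K$. Form all mixtures of $K$ members of the list whose weights are multiples of $1/\lceil K/\epsilon\rceil$. One of these polynomially many candidates is within $O(\epsilon)$ of $P$.

Now apply the Scheffé tournament (Devroye & Lugosi, 2001; Daskalakis & Kamath, 2014). Given $M$ distributions that can be sampled and evaluated, one of which is within $\epsilon'$ of $P$, it selects one within $O(\epsilon')$ with probability at least $1-\beta$. It uses $O(\log(M/\beta)/\epsilon'^2)$ instances and polynomial time. Rescaling $\epsilon$ and $\beta$ completes the proof. ■

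### 4.3. Beyond trees

Friedman et al. also considered multinets whose networks are not trees. Filters apply to these as well, provided that the Markov blankets are bounded. In this case we obtain a classifier, but not the networks themselves.

**THEOREM 3** *Fix $K$, $r$, $d$, and $\beta$. Suppose that the data come from an $\alpha$-smooth multinet in which every Markov blanket of every network has at most $d$ members. With probability at least $1-\beta$, a classifier with error within $\epsilon$ of the Bayes error can be learned from $O(\epsilon^{-2}\log(n/(\alpha\epsilon)))$ labeled instances. The time and the number of unlabeled instances are polynomial in $n/(\alpha\epsilon)$.*

**Proof:** Let $g^c_v(x)=P_c(x_v\mid x_{V\setminus\{v\}})$. This depends only on $v$ and its blanket, and is at least $\alpha^{d+1}$. If $x$ and $x'$ differ only at $v$, then

$$P_c(x)/P_c(x')=g^c_v(x)/g^c_v(x'). \tag{10}$$

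Let $G$ be the graph that joins each attribute to the members of its $K$ blankets. Its degree is at most $Kd$. Consider a class, say class 1, of weight at least $\epsilon/(4K)$, and put $\Delta_j(v)=\|\log g^j_v-\log g^1_v\|$. In this proof, let $m=K(Kd+1)^2$, $\gamma=\alpha^{d+1}/(4n)$, and $\tau_t=\zeta\gamma^{K-t}$, where $\zeta$ is a sufficiently small constant multiple of $\epsilon/n$.

*Constructing a filter.* Start with $S_0$ empty and only class 1 near. In round $t$, look for a class $j$, not yet near, with fewer than $m$ vertices $v\notin S_0$ such that $\Delta_j(v)>\tau_t$. Add those vertices to $S_0$ and call $j$ near. This stops in a round $t\le K$. Put $\tau=\tau_t$, and call the remaining classes far. By Equation 10, every near class satisfies $P_j^S\approx_{2n\gamma\tau}P_1^S$, for all $S\supseteq S_0$ and all $z$.

For each far $j$, greedily choose $v_j\notin S_0$ with $\Delta_j(v_j)>\tau$, so that the chosen vertices are at pairwise distance at least three in $G$. The value of $m$ permits this. Let $S$ consist of $S_0$ and all neighbors of the $v_j$. These neighborhoods are disjoint, so we can choose $z$ and values $a_j$ that attain every $\Delta_j(v_j)$ simultaneously. Put $E_j=\{x_{v_j}=a_j\}$ and $\mu_j=P_j^S(E_j)$. Then

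$$|P_1^S(E_j)-\mu_j|\ge\alpha^{d+1}\tau/2=2n\gamma\tau.$$

Under every $P_c^S$, each $x_{v_j}$ is independent of all other attributes. Put $S'=S\cup\{v_j: j\text{ far}\}$, a set of bounded size. The calculation in Step 4 of Lemma 2 shows that the resulting filter satisfies $P[\psi;F]\approx_\zeta P_1^S(F)$ for all $F$ determined by attributes outside $S'$. It also gives $|\mathbb E_P[\psi]|\ge w_1\alpha^{|S|}(\gamma\tau)^{K-1}$, which is inverse polynomial.

As in Theorem 1, polynomially many guesses and unlabeled instances therefore yield estimates $q(F)\approx_{3\zeta}P_1^S(F)$ for all $F$ that fix at most $2d+1$ attributes outside $S'$.

*Recovering the class.* Suppose that $u$ and its blanket in $P_1$ lie outside $S'$. Among sets of at most $d$ attributes outside $S'\cup\{u\}$, find a set $U$ such that

$$q(x_u\mid x_U)\approx_{12\zeta}q(x_u\mid x_{U\cup U'})$$

for every such set $U'$ and all values. The true blanket qualifies. Taking $U'$ to be the true blanket shows that any qualifying $U$ has $q(x_u\mid x_U)\approx_{18\zeta}g^1_u(x)$.

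Only boundedly many attributes remain. We guess their identities and their blankets. We also guess their tables $\log g^1_u$, and the number $\log(w_1P_1(\mathbf 0))$, to within $\zeta$. Equation 10 then gives a function $f\approx_{O(n\zeta)}w_1P_1$, and our choice of $\zeta$ makes $\|f-w_1P_1\|_1\le\epsilon w_1/4$.

*Choosing a classifier.* Enumerating all guesses gives a polynomially long list of functions, to which we add the zero function. Some tuple $(f_1,\dots,f_K)$ from the list has $\sum_c\|f_c-w_cP_c\|_1\le\epsilon/2$. This sum bounds the excess error of the classifier $\arg\max_c f_c$. We choose, among all tuples, the one with the fewest errors on the labeled data. Hoeffding's inequality and a union bound complete the proof. ■

## 5. Lower bounds

We now show that the label bound of Theorem 2 is optimal in $n$, and that both unlabeled data and smoothness are needed. Say that a learner *succeeds* on a family of multinets if, for each member, its error is within $\epsilon$ of the Bayes error with probability at least $9/10$.

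**THEOREM 4** *Let $K=r=2$, let $\epsilon\le1/16$, and let $n$ be sufficiently large.*

*(a) Success on $\frac14$-smooth naive Bayes models requires $\Omega(\epsilon^{-2}\log n)$ labeled instances, even if the attribute distribution is known exactly.*

*(b) Without unlabeled data, success on these models requires at least $n/27$ labeled instances.*

*(c) Success on TAN models that need not be smooth requires at least $n/2$ labeled instances, even if the attribute distribution is known exactly.*

**Proof:** Let $N$ be the number of labeled instances.

(a) Choose $i\in V$ uniformly. Let the attributes be uniform bits, and let the class equal $x_i$ with probability $1/2+4\epsilon$. A classifier $f$ has excess error $8\epsilon\Pr[f(x)\ne x_i]$. A successful classifier therefore disagrees with $x_i$ with probability at most $1/8$, which identifies $i$. Each labeled instance carries at most $64\epsilon^2$ nats of information about $i$. Fano's inequality gives $64\epsilon^2N\ge0.9\log n-\log2$.

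(b) Use the values $\pm1$, and choose $\theta\in\{\pm1\}^n$ uniformly. Let the class $c$ be uniform, and let the attributes be independent given $c$, with means $c\theta_v/\sqrt n$. By the central limit theorem, the Bayes error is below $1/6$ for large $n$. A successful learner thus has expected error below $1/6+1/16+1/10<1/3$.

Given the data, the $\theta_v$ are independent. Let $b_v$ be their posterior means. The data carry at most $N/n$ nats about each $\theta_v$, so Pinsker's inequality gives $\mathbb E[b_v^2]\le2N/n$. Given the data and its class $c$, a new instance has independent attributes with means $cb_v/\sqrt n$. The Kullback–Leibler divergence between these two product distributions is at most $3\sum_vb_v^2/n$, which has expectation at most $6N/n$. By Pinsker's inequality again, the expected error is at least $\frac12-\frac12\sqrt{3N/n}$. Hence $N\ge n/27$.

(c) Let $x$ consist of $t$ ones followed by zeros, with $t$ uniform in $\{1,\dots,n\}$. Let the class be a uniformly random function of $t$. Every distribution on such strings is a Markov chain along the path $1,2,\dots,n$. So this is a TAN model with Bayes error zero, and its attribute distribution is fixed. The labels reveal at most $N$ values of the function, so the expected error is at least $(1-N/n)/2$. Success makes it at most $1/16+1/10<1/4$. Hence $N\ge n/2$. ■

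## 6. Discussion

### 6.1. Related work on mixtures

Meilă and Jordan (2000) studied mixtures of trees and fitted them by EM. The closest earlier guarantee that we know is that of Anandkumar, Hsu, Huang, and Kakade (2012), who combine rank tests and spectral decompositions with the Chow–Liu procedure. Their assumptions include an alphabet larger than the number of components, rank conditions, and an attribute that is isolated in every tree. Under those assumptions they identify the components, with a much better dependence on $K$ than ours. Corollary 1 assumes smoothness instead. It covers binary attributes, connected trees, and unidentifiable mixtures.

Gordon, Mazaheri, Rabani, and Schulman (2023) identify mixtures of Bayesian networks that share a known graph of bounded degree, under a separation condition. The idea of conditioning on separators to create independent views comes from these two papers.

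For naive Bayes components, Feldman, O'Donnell, and Servedio (2008) gave a polynomial-time algorithm for fixed $K$, which Chen and Moitra (2019) improved. Those algorithms do not need smoothness, but they allow no edges. We follow the first in enumerating a list of candidates and then selecting from it. Distinguishing components by products of independent observables is also standard in that literature. What is new here is Lemma 2, which finds such observables for unknown, different trees of unbounded degree, with no separation between the classes.

For data from a single network, Bhattacharyya, Gayen, George John, Sen, and Vinodchandran (2024) give efficient learners for trees and for known chordal skeletons. Daskalakis and Pan (2017) handle two different trees at once, but have separate samples from each. The blanket test in Theorem 3 follows Bresler, Mossel, and Sly (2013). Abbeel, Koller, and Ng (2006) used canonical parameters for learning.

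### 6.2. Related work on unlabeled data

Castelli and Cover (1995) showed that few labels suffice when the mixture is known and identifiable. Balcan and Blum (2010) developed the general view that unlabeled data can reduce a hypothesis class to a small set of candidates. Theorem 2 carries out this reduction for smooth Chow–Liu multinets, in polynomial time and without identifiability.

### 6.3. Limitations

Our exponents are large, and the procedures are not practical as they stand. We also assume that the model is correct. Unlabeled data can harm a misspecified classifier (Cozman, Cohen, & Cirelo, 2003), and nothing here rules that out. Finally, Theorem 4(c) shows that smoothness is needed for the label bound, but we do not know whether it is needed for Corollary 1.

## 7. Conclusions

For a smooth Chow–Liu multinet with fixed numbers of classes and attribute values, the attribute distribution in the second term of Equation 1 determines the model, to any fixed accuracy, up to a polynomially long list. The list can be computed in polynomial time. This reduces the number of labels from at least linear in the number of attributes to logarithmic, which is optimal. It also yields a polynomial-time learner for mixtures of smooth trees with no separation or rank conditions. Whether the same label bound can be achieved efficiently for all smooth multinets of bounded in-degree remains open.
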